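\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of stability and convergence for an\\ adaptive learning dynamics in traffic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main result of Dumett and Cominetti on the mean field dynamics of payoff-based
learning with two drivers and two routes: there are one, two or three rest points, a single
inequality decides their stability, and almost every orbit converges. We give a short
elementary proof, which shows that in fact every orbit converges. A scalar eigenvalue equation
replaces the Routh--Hurwitz analysis, and an explicit Lyapunov function replaces the theory of
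monotone flows. This also closes a gap in the original convergence argument.
\end{abstract}

\section{Introduction}

The equilibrium models of Wardrop \cite{wardrop} and Rosenthal \cite{rosenthal} describe traffic
once drivers have no reason to change their routes. Whether daily experience brings them to such a
state is a question for the theory of learning in games \cite{fl}. Cominetti, Melo and Sorin
\cite{cms} studied it for drivers who observe nothing but their own travel times. Each driver $i$
keeps an estimate $x^{ir}$ for every route $r$, draws a route with Logit probabilities $\pi^{ir}$,
and corrects the estimate of that route only. The mean field dynamics of this process are
\begin{equation}\label{intro}
\dot x^{ir}=\pi^{ir}(x^i)\,\big(C^{ir}(x^{-i})-x^{ir}\big),
\end{equation}
where $C^{ir}$ is the time that driver $i$ should expect on route $r$, given the behavior of the
others. Convergence is proved in \cite{cms} for small Logit parameters.

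Dumett and Cominetti \cite{dc} considered arbitrary parameters for two drivers and two routes.
Their main result has three parts \cite[Theorems 1--3]{dc}: a criterion for the stability of a rest
point, a classification of the rest points, and convergence from almost every initial condition.
The first part is obtained from the Routh--Hurwitz conditions for a quartic polynomial, the second
from the second derivative of a scalar map, and the third from the generic convergence theorems for
monotone flows \cite{smith}. We know of no other proof of the third part, and this one has a gap,
because the flow does not preserve the required order (see the Remark in \S\ref{sec43}).

A related system had been analyzed by Kianercy and Galstyan \cite{kg}. It is \eqref{intro} without
the factors $\pi^{ir}$, and so it has the same rest points. For that system they found the same
count and the same stability threshold, and they deduced convergence from a reduction to a planar
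flow with negative divergence. The factors $\pi^{ir}$ prevent this reduction, as is stressed
in \cite{ghb}.

In this paper we prove all three parts directly, with convergence from \emph{every} initial
condition. The key observation is that in the $2\times2$ game, \eqref{intro} has the form of a
neural network with symmetric weights, in which the $\pi^{ir}$ are merely positive rates. We can
therefore adapt the energy function of Cohen and Grossberg \cite{cg} and Hopfield \cite{hopfield},
whose decrease does not depend on such rates. Beyond calculus, we use only the principle of
linearized stability and the basic properties of $\omega$-limit sets, together with Baire's theorem
for a statement about the interiors of the basins.

We recall the model in \S\ref{sec2} and describe its rest points in \S\ref{sec3}. The three theorems
are proved in \S\ref{sec41}--\S\ref{sec43}, with the same numbering as in \cite{dc}. In
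\S\ref{sec44} we draw consequences for degenerate equilibria and for the stochastic process.

\section{Adaptive dynamics with two drivers and two routes}\label{sec2}

The drivers are $i=1,2$, and $j$ always denotes the opponent of $i$. The routes are $r=a,b$.
Travel on route $r$ takes time $C^r_1$ for a driver who is alone and $C^r_2\geq C^r_1$ if the route
is shared. We put
$$\delta^r=C^r_2-C^r_1\geq0,\qquad \delta=\delta^a+\delta^b,\qquad \kappa=C^a_1-C^b_2 .$$
Driver $i$ has a parameter $\beta_i>0$, and in state $x=(x^{ir})\in\mathbb R^4$ she chooses the
routes with probabilities
$$\pi^{ia}=\rho(w^i),\quad \pi^{ib}=\rho(-w^i),\qquad\mbox{where}\quad
\rho(w)=\frac1{1+e^w},\quad w^i=\beta_i(x^{ia}-x^{ib}).$$
On day $n$ the drivers draw their routes independently. If $i$ draws $r$, and this route carries
$u$ drivers, she sets
\begin{equation}\label{process}
x^{ir}_{n+1}=(1-\alpha_n)x^{ir}_n+\alpha_nC^r_u
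\end{equation}
and keeps her other estimate. The weights $\alpha_n\in(0,1)$ are deterministic. The expected
increment is $\alpha_nG(x_n)$, where $G$ is the vector field of the mean field dynamics
\begin{equation}\label{ad}
\dot x^{ir}=G^{ir}(x)=\pi^{ir}\big(C^r_1+\delta^r\pi^{jr}-x^{ir}\big).
\end{equation}
We write $\phi_t$ for the flow. Since $C^r_1+\delta^r\pi^{jr}\in[C^r_1,C^r_2]$, the field points
strictly inwards on the faces of every cube
\begin{equation}\label{cube}
B=[-L,L]^4\quad\mbox{with}\quad L>\max_{r,u}|C^r_u| .
\end{equation}
These cubes are thus positively invariant, and all forward orbits are bounded.

\section{Rest points and their linearization}\label{sec3}

We use the scalar reduction of \cite{dc,kg}. A rest point satisfies
$x^{ir}=C^r_1+\delta^r\pi^{jr}$. Subtracting the equations for the two routes gives
$$w^1=\beta_1\varphi(w^2),\qquad w^2=\beta_2\varphi(w^1),\qquad\mbox{where}\quad
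\varphi(w)=\kappa+\delta\rho(w).$$
Conversely, a solution $(w^1,w^2)$ determines the probabilities, and through them exactly one rest
point. Hence $x\mapsto w^1$ is a bijection from the rest points onto the fixed points of the
bounded function
$$\psi(w)=\beta_1\varphi(\beta_2\varphi(w)).$$
Writing $z=-\rho'=\rho(1-\rho)$, we have
\begin{equation}\label{psip}
\psi'(w)=\beta_1\beta_2\,\delta^2\,z(w)\,z(\beta_2\varphi(w)).
\end{equation}
In particular, at a rest point $\psi'(w^1)$ equals
$$\gamma=\beta_1\beta_2\,\delta^2\,\pi^{1a}\pi^{1b}\pi^{2a}\pi^{2b}.$$

The bracket in \eqref{ad} vanishes at a rest point, so the Jacobian $J$ of $G$ at such a point acts
by
\begin{equation}\label{jac}
(J\xi)^{ir}=\pi^{ir}\big(\mp\beta_jz(w^j)\,\delta^r\eta^j-\xi^{ir}\big),
\qquad \eta^j=\xi^{ja}-\xi^{jb},
\end{equation}
with the upper sign for $r=a$. As in \cite{dc}, a rest point is called \emph{stable} if all the
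eigenvalues of $J$ have negative real part, which implies asymptotic stability. We call it
\emph{unstable} if it is not even stable in the sense of Lyapunov.

\section{The $2\times2$ traffic game}\label{sec4}

\subsection{The stability criterion}\label{sec41}

In \eqref{jac} each driver acts on the other through a single number. The linearization is thus a
scalar feedback loop, and the classical small-gain reasoning applies.

\begin{theorem}\label{T1}
A rest point of \eqref{ad} is stable if and only if $\gamma<1$. If $\gamma>1$ it is unstable.
\end{theorem}

\begin{proof}
Let $\mathrm{Re}\,\lambda\geq0$. By \eqref{jac}, the equation $J\xi=\lambda\xi$ reads
$$\xi^{ir}=\mp\beta_jz(w^j)\frac{\delta^r\pi^{ir}}{\lambda+\pi^{ir}}\;\eta^j .$$
Subtracting the two routes, we see that its solutions correspond bijectively to those of
$$\eta^1=-F_1(\lambda)\eta^2,\quad \eta^2=-F_2(\lambda)\eta^1,\qquad\mbox{where}\quad
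F_i(\lambda)=\beta_jz(w^j)\sum_r\frac{\delta^r\pi^{ir}}{\lambda+\pi^{ir}} .$$
So $\lambda$ is an eigenvalue if and only if $F(\lambda)=1$, where $F=F_1F_2$.

Since $|\lambda+\pi^{ir}|\geq\pi^{ir}$, we have $|F(\lambda)|\leq F(0)=\gamma$, and there is no such
eigenvalue when $\gamma<1$. On $[0,\infty)$ the function $F$ is real, continuous and tends to $0$.
Hence $\gamma\geq1$ yields an eigenvalue $\lambda\geq0$, which is positive if $\gamma>1$.
\end{proof}

\subsection{Counting the equilibria}\label{sec42}

\begin{theorem}\label{T2}
The dynamics \eqref{ad} have one, two or three rest points. Identifying them with the fixed points
of $\psi$, exactly one of the following holds.
\begin{itemize}
\item[(a)] There is one, $\bar w$. It satisfies $\psi'(\bar w)\leq1$, and it is stable if and only
if $\psi'(\bar w)<1$.
\item[(b)] There are two. One has $\psi'<1$ and is stable. The other has $\psi'=1$ and is not stable.
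\item[(c)] There are three, $w_-<\bar w<w_+$. The outer ones have $\psi'<1$ and are stable. The
middle one has $\psi'>1$ and is unstable.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\psi'=\gamma$ at rest points, the claims on stability follow from those on $\psi'$ by
Theorem \ref{T1}. If $\delta=0$, then $\psi$ is constant and (a) holds. Let $\delta>0$. In the
monotone coordinate $p=\rho(w)\in(0,1)$, formula \eqref{psip} becomes
$$\ln\psi'=\ln(\beta_1\beta_2\delta^2)+\ln p+\ln(1-p)+\ln z\big(\beta_2(\kappa+\delta p)\big).$$
As $(\ln z)'=2\rho-1$ is decreasing, this is a strictly concave function of $p$, and it tends to
$-\infty$ at both ends. Thus either $\psi'<1$ at all points but at most one, or there are $u<v$ such
that $\psi'>1$ on $(u,v)$ and $\psi'<1$ outside $[u,v]$.

The function $h(w)=\psi(w)-w$ runs from $+\infty$ to $-\infty$. In the first case it is strictly
decreasing, which gives (a). In the second it falls to $h(u)$, rises to $h(v)$, and falls again.
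This gives (a) if $0\notin[h(u),h(v)]$, (b) if $0$ is an endpoint of this interval, and (c) if $0$
is interior to it.
\end{proof}

The second rest point in (b) is in fact unstable, as we show in Corollary \ref{C1}.

\subsection{A Lyapunov function and asymptotics of the dynamics}\label{sec43}

Consider the quadratic form
$$Q(x)=(x^{1a}-x^{1b})(x^{2a}-x^{2b}).$$
Its partial derivatives $q^{ir}=\partial Q/\partial x^{ir}$ are $q^{ia}=x^{ja}-x^{jb}=-q^{ib}$, so
that $\pi^{jr}=\rho(\beta_jq^{ir})$. Therefore \eqref{ad} can be written as
\begin{equation}\label{net}
\dot x^{ir}=\pi^{ir}\big(f^{ir}(q^{ir})-x^{ir}\big),\qquad
f^{ir}(s)=C^r_1+\delta^r\rho(\beta_js).
\end{equation}
Each $f^{ir}$ is continuous, and is either strictly decreasing or constant. On a cube $B$ as in
\eqref{cube} we have $|q^{ir}|\leq2L$, and we define the continuous function
\begin{equation}\label{V}
V(x)=Q(x)+\frac12\sum_{i,r}\int_{-3L}^{3L}\big|x^{ir}-f^{ir}(s)\big|\,ds .
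\end{equation}
This is a version of the Cohen--Grossberg--Hopfield energy
$Q-\sum_{i,r}\int^{x^{ir}}(f^{ir})^{-1}$; see \cite[\S4.2]{bbbz} for that energy in networks of the
form \eqref{net} with unit rates. Writing it as \eqref{V} avoids the inverse functions, and so covers
uncongested routes ($\delta^r=0$) and estimates outside the range of $f^{ir}$.

\begin{lemma}\label{L1}
Along an orbit in $B$, the function $V(x(t))$ is differentiable, and its derivative is negative
unless $x(t)$ is a rest point.
\end{lemma}

\begin{proof}
Fix a time and a pair $(i,r)$, and write $y,q,f$ for $x^{ir},q^{ir},f^{ir}$. Let
$H(y)=\frac12\int_{-3L}^{3L}|y-f(s)|\,ds$. The contribution of this pair to $\dot V$ is
$$D=q\,\dot y+\tfrac{d}{dt}H(y).$$
If $\dot y=0$, then $D=0$ because $H$ is Lipschitz. It remains to show that $D<0$ if $\dot y\neq0$.

In that case $f(q)\neq y$. Since $f$ is injective or constant, $f(s)=y$ holds for at most one $s$,
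so we may differentiate $H$ under the integral sign. Using $q=\frac12\int_{-3L}^{3L}\sgn(q-s)\,ds$,
we get
$$D=\frac{\dot y}{2}\int_{-3L}^{3L}\big[\sgn(q-s)-\sgn(f(s)-y)\big]\,ds .$$
If $\dot y>0$, then $f(q)>y$ by \eqref{net}. The bracket is $0$ for $s<q$, it is at most $0$ for
$s>q$, and it equals $-2$ just to the right of $q$. If $\dot y<0$, then $f(q)<y$. The bracket is $0$
for $s>q$, it is at least $0$ for $s<q$, and it equals $2$ just to the left of $q$. In both cases
$D<0$.
\end{proof}

\begin{theorem}\label{T3}
For every $x_0\in\mathbb R^4$, the orbit $\phi_t(x_0)$ of \eqref{ad} converges to a rest point.
Thus the basins of attraction of the rest points cover $\mathbb R^4$. Moreover, the union of their
interiors is dense.
\end{theorem}

\begin{proof}
We follow LaSalle's invariance argument. Choose the cube $B$ so that it contains $x_0$. The
$\omega$-limit set $\Omega\subseteq B$ of the orbit is nonempty, connected and invariant. By Lemma
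\ref{L1}, $V(\phi_t(x_0))$ is nonincreasing, so $V$ is constant on $\Omega$. It is then constant
along every orbit in $\Omega$, and Lemma \ref{L1} shows that $\Omega$ consists of rest points. There
are at most three of these, so $\Omega$ is a single point.

For the last claim, take $\varepsilon>0$ smaller than the distance between any two distinct rest
points. For a rest point $e$ and $n\in\mathbb N$, the set
$\{x_0:|\phi_t(x_0)-e|\leq\varepsilon\mbox{ for all }t\geq n\}$ is closed and lies in the basin of
$e$. These countably many sets cover $\mathbb R^4$, so their interiors have dense union by Baire's
theorem.
\end{proof}

\noindent{\sc Remark.} The proof of convergence in \cite{dc} rests on Proposition 2(a) of that
paper, which asserts that the flow preserves the order defined by an orthant. The sign conditions
are checked there on the matrix \eqref{jac}, which was computed at rest points only. At a general
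point,
$$\frac{\partial G^{1a}}{\partial x^{1b}}
=\beta_1\pi^{1a}\pi^{1b}\big(C^a_1+\delta^a\pi^{2a}-x^{1a}\big).$$
Varying $x^{1a}$ shows that this takes both signs in every neighborhood of a rest point. Now
$\partial\phi^{1a}_t/\partial x^{1b}=t\,\partial G^{1a}/\partial x^{1b}+o(t)$, and preservation of
an orthant order would force the left side to have a fixed sign. Hence no such order is preserved.
Theorem \ref{T3} shows that the conclusion of \cite[Theorem 3]{dc} is nevertheless true.

\subsection{Degenerate equilibria and the stochastic process}\label{sec44}

Linearization does not decide Lyapunov stability when $\psi'=1$. The results above settle this case.

\begin{corollary}\label{C1}
In case (a) of Theorem \ref{T2} the rest point is globally asymptotically stable, even if
$\psi'(\bar w)=1$. In case (b) the rest point with $\psi'=1$ is unstable.
\end{corollary}

\begin{proof}
By Lemma \ref{L1}, every minimizer of $V$ on $B$ is a rest point. In case (a) the rest point
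$\bar x$, which is interior to $B$, is therefore the only minimizer. The sets
$\{x\in B:V(x)\leq V(\bar x)+\varepsilon\}$ are then positively invariant neighborhoods that shrink
to $\bar x$ as $\varepsilon\downarrow0$. This gives Lyapunov stability, and Theorem \ref{T3} gives
global attraction.

In case (b), suppose that both rest points were Lyapunov stable. An orbit starting close enough to
either one would stay close to it, and so converge to it by Theorem \ref{T3}. The two basins would
then be disjoint nonempty open sets covering $\mathbb R^4$, which is impossible.
\end{proof}

Our last statement goes beyond \cite{dc}, and uses the following standard result
\cite[Propositions 4.1, 4.2, 6.4 and Theorem 5.7]{benaim}. Let $G$ be a smooth vector field of at
most linear growth, and let $B$ be a compact convex positively invariant set containing finitely
many rest points. Suppose that a continuous function on $B$ decreases strictly along all nonconstant
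orbits in $B$. Let $x_{n+1}=x_n+\alpha_n(G(x_n)+U_{n+1})$ remain in $B$, where the $U_n$ are
uniformly bounded martingale differences and the deterministic steps $\alpha_n>0$ satisfy
$\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Then $x_n$ converges almost surely to a rest point.

\begin{corollary}
If $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then for all $\beta_1,\beta_2>0$ and every
initial state, the process \eqref{process} converges almost surely to a rest point of \eqref{ad}.
\end{corollary}

\begin{proof}
Take a cube \eqref{cube} containing $x_0$. Each update is a convex combination, so $x_n$ stays in
$B$ and the martingale differences $U_{n+1}=(x_{n+1}-x_n)/\alpha_n-G(x_n)$ are uniformly bounded.
Theorem \ref{T2} and Lemma \ref{L1} supply the remaining hypotheses.
\end{proof}

\section{Summary and future work}

The description of the $2\times2$ traffic game comes down to three facts: the bound
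$|F(\lambda)|\leq F(0)$ on the right half-plane, the concavity of $\ln\psi'$ as a function of the
choice probability, and the decrease of \eqref{V}. They hold for all Logit parameters and require no
symmetry between the drivers or the routes. We have not revisited the complementary results of
\cite{dc} on heteroclinic orbits and on identical players.

The form \eqref{net} depends on each expected travel time being a monotone function of one partial
derivative of a common function $Q$. We do not know such a representation for more drivers or more
routes, and our argument leaves open the convergence observed numerically in \cite{dc} for those
games.

\end{document}
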